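# RelWalk without Concentration – When a Latent Variable Model of a Knowledge Graph Has a Scoring Function

Claude

*Autonomous unpublished manuscript*

## Abstract

RelWalk derives a scoring function for knowledge graph embedding from a generative process. The derivation needs short embeddings and a concentrated partition function, and in that regime no link predictor beats chance by more than a constant factor. We study arbitrary embeddings of $n$ entities in $d$ dimensions, in the limit of a slow walk. First, the triple probabilities always have a closed form with $\ell_1$ error $\epsilon$ and size $(d\log(n/\epsilon)/\epsilon)^{O(d)}$. Its square is a ratio of two bilinear scores, whose dimension is polylogarithmic in $n$ for fixed $d$ and $\epsilon$. Second, a softmax over one score cannot replace this ratio. For every small $\eta>0$ there are models with $d=O(1/\eta)$ and perplexity at most $n^\eta$ on which every inner-product score of dimension up to $n^{\gamma}$, with $\gamma=\gamma(\eta)>0$, has perplexity at least $n^{1-\eta}$. Third, the size of the closed form is optimal up to a polynomial. For $d$ at least a constant $d_0$ and $n^{-1/d_0}\le\epsilon\le1/\log n$, the smallest scoring function built from arithmetic and comparisons that comes within $\epsilon$ of the best Hits@$K$ for all $K$ has worst-case size $\min(n,\epsilon^{-d})^{\Theta(1)}$. At accuracy $1/\log n$, all models therefore have scoring functions of size $n^{o(1)}$ if and only if $d=o(\log n/\log\log n)$.

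## 1 Introduction

A knowledge graph (KG) records facts as triples $(h,R,t)$, in which a relation $R$ links a head entity $h$ to a tail entity $t$. Knowledge graph embedding (KGE) methods predict missing facts by storing a short description of each entity and applying a *scoring function* to the descriptions of $h$ and $t$. They all assume that such a function exists.

Bollegala et al. (2021) proposed to derive it. In their model, RelWalk, a latent knowledge vector moves slowly on the unit sphere and emits heads and tails log-linearly, through relation-specific orthogonal matrices $R_1,R_2$. Their theorem states that

$$\log p(h,t\mid R)=\frac{\|R_1^\top v_h+R_2^\top v_t\|^2}{2d}-2\log Z\pm\epsilon ,\tag{1}$$

where $v_h,v_t\in\mathbb R^d$ are the entity embeddings. From (1) they obtain the margin loss as a training objective.

The argument requires the partition function to stay close to a constant $Z$, and the embeddings to have norm at most $\kappa\sqrt d$ for a constant $\kappa$. The first term of (1) then lies in $[0,2\kappa^2]$, so $p(t\mid h,R)\le e^{2\kappa^2+2\epsilon}/n$. As the number of entities $n$ grows, (1) thus describes graphs in which no tail is more than a constant factor more likely than a random guess. The generative process can also produce highly predictable links, but only outside these assumptions.

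We ask whether the generative process alone implies a scoring function. We keep the process, take its slow-walk limit, and assume nothing about the embeddings.

We first replace (1) by a formula that always holds (Theorem 1). Each entity becomes a Gaussian multiplied by a polynomial, and relations still act by $R_1$ and $R_2$. The formula is the square root of a *ratio* of two bilinear scores.

We then show that $\log p$ need not be close to any single low-dimensional inner product, even when $d$ is a constant (Theorem 2). On some highly predictable RelWalk graphs, no such score does appreciably better than a constant score, either in cross-entropy or in the margin loss with many negatives.

Finally, we prove a matching lower bound for all scoring functions built from arithmetic and comparisons (Theorem 3). At accuracy $1/\log n$, it locates the latent dimension at which compact scoring functions cease to be guaranteed at the order of $\log n/\log\log n$.

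All results are asymptotic, and the lower bounds are worst-case. We make no empirical claims.

## 2 Related Work

Two lines of work are relevant: (a) deriving scores from generative models, and (b) bounding the dimension that a score needs.

Arora et al. (2016) introduced the random walk analysis for word embeddings. Bollegala et al. (2018) extended it to $k$-way co-occurrences, and Bollegala et al. (2021) to relations. Each derivation removes the partition function by showing that it concentrates. Hashimoto et al. (2016) instead postulate a walk on the words whose transitions are already a function of distance.

Our formula extends the expected-likelihood score of Gaussian embeddings (Vilnis and McCallum, 2015; He et al., 2015), which is the case of constant polynomials. Using Gaussians times polynomials for their closed-form overlap integrals goes back to Boys (1950). What is new is that a low degree suffices for every RelWalk model.

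Yang et al. (2018) identified the rank bottleneck of a softmax layer. Badreddine et al. (2026) bound the dimension that KGEs need for exact reconstruction, in terms of rank and sign rank. Related bounds are known for arbitrary directed graphs (Bhattacharjee and Dasgupta, 2020), for all distributions of a given support size (Zucchet et al., 2026), and for exact single-vector retrieval (Agarwal et al., 2026). Our lower bounds tolerate constant error and concern graphs that *are* generated by a low-dimensional log-linear process.

Several ingredients of our lower bounds have precedents. Hatami et al. (2020) showed that a matrix of constant sign rank can have polynomially small discrepancy, and Long and Servedio (2010) showed that label noise can defeat convex losses. Theorem 2 makes RelWalk produce both effects by itself. It uses a standard smoothing estimate for restricted X-ray transforms (see Christ and Erdoğan, 2002, for these operators). Theorem 3 uses random polytopes in the style of Nazarov (2003). It hides information in the regions cut off by exactly one facet, as Chen et al. (2025) do for convexity testing.

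| Models | Scoring function | Source |
|---|---|---|
| Short embeddings, concentrated partition function | $\log p$ is one quadratic score | Bollegala et al. (2021) |
| Arbitrary embeddings, fixed $d$ and $\epsilon$ | $p$ is close to the square root of a ratio of two scores of dimension $\mathrm{polylog}\,n$ | Theorem 1 |
| Worst case, $d$ a large constant | a softmax over one score needs dimension $n^{\Omega(1)}$ | Theorem 2 |
| Worst case, $d=\Omega(\log n)$, $\epsilon$ a small constant | every scoring function has size $n^{\Omega(1)}$ | Theorem 3 |

*Table 1: Scoring functions implied by the RelWalk process.*

## 3 Relational Walk without Concentration

Let $\mathcal V$ be a set of $n\ge2$ entities with arbitrary embeddings $v_e\in\mathbb R^d$, where $d\ge2$. For $x\in\mathbb R^d$, put

$$\sigma_e(x)=\frac{\exp(v_e^\top x)}{\sum_{e'\in\mathcal V}\exp(v_{e'}^\top x)} .$$

RelWalk draws a knowledge vector $c$ uniformly from the unit sphere and emits $h$ with probability $\sigma_h(R_1c)$. It then steps to $c'$ and emits $t$ with probability $\sigma_t(R_2c')$. We work in the slow limit $c'=c$, so that

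$$p(h,t\mid R)=\mathbb E_c\big[\sigma_h(R_1c)\,\sigma_t(R_2c)\big].\tag{2}$$

A step with $\|c'-c\|\max_e\|v_e\|\le\epsilon'$ changes each probability by a factor in $[e^{-2\epsilon'},e^{2\epsilon'}]$. This is also the sense in which the derivation of (1) needs the walk to be slow.

**Scores.** An *inner-product score of dimension $r$* has the form $S(h,R,t)=x_{h,R}^\top y_t$ with arbitrary vectors in $\mathbb R^r$. It is *bilinear* if $x_{h,R}=M_R^\top y_h$ for some matrix $M_R$. Inner-product scores include DistMult, ComplEx, RESCAL, every encoder with a linear output layer, and the score in (1), which has dimension $d+2$.

More generally, a *scoring function of size $s$* stores at most $s$ real numbers per entity. For each relation it has a straight-line program of at most $s$ steps that computes a score from the numbers stored for $h$ and $t$. A step loads a real constant, applies one of $+,-,\times,\div$, or compares two values and returns 0 or 1. This covers neural networks with piecewise polynomial activations.

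**Link prediction.** The Hits@$K$ of a score is the probability, for $(h,t)\sim p(\cdot\mid R)$, that $t$ is among the $K$ best-scoring tails for $h$. Ties are broken by a fixed order. Ranking by $p$ is optimal, and the shortfall from this optimum is the *regret at $K$*. A score is *$\epsilon$-optimal* if its regret is at most $\epsilon$ for every $K$ and every relation.

The partition function in (2) can vary enormously, so we cannot take it out of the expectation. We use three facts that need no assumptions: each $\sigma_e$ is log-concave, $\sigma_e(0)=1/n$, and $\sum_e\sigma_e=1$. They give the following substitute for the concentration lemma. Here $|\Omega|$ denotes volume and $\|\cdot\|_2$ the norm of $L^2(\mathbb R^d)$.

**Lemma 1 (Approximation Lemma).** *Let $0<\delta\le1/40$. There are a spherical shell $\Omega$ centred at the origin, an integer $D\le(d\log(n/\delta)/\delta)^{O(1)}$, functions $g_e$, and functions*

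$$\phi_e(x)=q_e(x)\exp(-x^\top A_ex/2),$$

*with $A_e$ positive definite and $q_e$ a polynomial of degree at most $D$, such that*

1. $0\le g_e(x)\le\sigma_e(x/\|x\|)\,\mathbf 1_\Omega(x)$,
2. $\sum_e\int g_e\ge(1-6\delta)|\Omega|$,
3. $\|\phi_e-g_e\|_2\le\delta n^{-2}|\Omega|^{1/2}$.

The proof is in Appendix A. The pair $(q_e,A_e)$ is the new embedding of $e$, and it does not depend on the relation.

**Theorem 1.** *Let $0<\epsilon\le1/2$ and $L=d\log(n/\epsilon)/\epsilon$. For arbitrary embeddings $v_e$ there are positive definite matrices $A_e$ and polynomials $q_e$ of degree $L^{O(1)}$ with the following property. For any orthogonal $R_1,R_2$, put $A=R_1^\top A_hR_1+R_2^\top A_tR_2$ and*

$$\hat p(h,t\mid R)=\frac{\big|\mathbb E_{x\sim\mathcal N(0,A^{-1})}[\,q_h(R_1x)\,q_t(R_2x)\,]\big|}{\sqrt{\det A}} .\tag{3}$$

*Then $\hat p\le p+\epsilon/n^2$ for every pair, and*

$$\sum_{h,t}\big|\hat p(h,t\mid R)-p(h,t\mid R)\big|\le\epsilon .\tag{4}$$

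*Moreover, $\hat p^2$ is a scoring function of size $L^{O(d)}$, and $\hat p^2=S_1/S_2$ for bilinear scores $S_1\ge0$ and $S_2>0$ of dimension $L^{O(d^2)}$.*

*Proof sketch.* The functions $g_e$ almost form a partition of unity on $\Omega$, and rotations preserve $\Omega$. Substituting them in (2) therefore loses little mass in total, although individual pairs may lose all of theirs. Replacing $g_e$ by $\phi_e$ turns the expectation into the Gaussian integral (3). Clearing the denominators in $A^{-1}$ gives $S_1$ and $S_2$. Appendix B has the full proof. ∎

**Corollary 1.** *In the setting of Theorem 1:*

1. *The score $S_1/S_2$ is $\epsilon$-optimal.*
2. *For each given $K$, some inner-product score of dimension $L^{O(d^2)}$ has regret at most $\epsilon$ at $K$.*
3. *The distribution $\bar p\propto(S_1/S_2+\epsilon^2n^{-4})^{1/2}$ satisfies $\mathrm{KL}(p\,\|\,\bar p)=O(\epsilon\log(n/\epsilon))$.*

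Fix $d$ and take $\epsilon=1/\log^2n$. A ratio of two scores of polylogarithmic dimension then attains the optimal perplexity up to a factor $1+o(1)$.

## 4 Learning KG Embeddings with One Score

The training objective of RelWalk comes from reading one score as a log-probability. We now test whether any inner-product score can play this role. Fix a relation, drop it from the notation, and consider

$$\mathrm{CE}(S)=-\mathbb E\log\frac{e^{S(h,t)}}{\sum_{t'}e^{S(h,t')}},\qquad 
\mathrm{ML}_K(S)=\mathbb E\Big(1+\max_{i\le K}S(h,t_i')-S(h,t)\Big)_+ .$$

Here $(h,t)\sim p$, and the negative tails $t'_i$ are independent and uniform. The perplexity of $S$ is $e^{\mathrm{CE}(S)}$. The second loss is the multiple-negative margin loss of Bollegala et al. (2021), with corrupted tails and the margin scaled to 1. A constant score has $\mathrm{CE}=\log n$ and $\mathrm{ML}_K=1$.

**Theorem 2.** *For every $0<\eta<1/4$ there are $d=O(1/\eta)$ and $\gamma=\Omega(\eta^4)$ such that, for infinitely many $n$, some one-relation model (2) with $n$ entities in dimension $d$ has both of the following properties.*

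1. *Each head has a list of at most $n^\eta$ tails, and the true tail is on its head's list with probability at least $1-\eta$. Also $H(t\mid h)\le\eta\log n$.*
2. *Every inner-product score $S$ of dimension at most $n^\gamma$ satisfies*

$$\mathrm{CE}(S)\ge(1-\eta)\log n\qquad\text{and}\qquad \mathrm{ML}_K(S)\ge1-\eta\ \text{ for all }K\ge n^\eta .$$

*Proof sketch.* With long embeddings, RelWalk simulates two decision trees reading the same input. We use this to generate many blocks, in each of which one entity is a line and the other is a point on it. A low-rank score can detect these incidences only by taking very large values across the block. The trees also disagree about the block with a small probability, which forces the score to be moderate between blocks. A matrix that is very large on many diagonal blocks and moderate elsewhere has high rank. Appendices C and D have the full proof. ∎

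No bound on norms or precision is assumed. For comparison, the true model has $\mathrm{CE}\le\eta\log n$, and the indicator of the lists has $\mathrm{ML}_K\le2\eta$ for all $K\le\eta n^{1-\eta}$.

By Corollary 1, the same graph has an inner-product score of polylogarithmic dimension whose Hits@$\lceil n^\eta\rceil$ is at least $1-2\eta$. Both losses rate this score as at best slightly better than a constant. Theorem 2 concerns the values of the losses, and does not say how well their minimisers rank.

## 5 Compression of Scoring Functions

The size in Theorem 1 is exponential in $d$, although the model has only $d$ parameters per entity. This cannot be avoided, because through the partition function the probability of one pair depends on all the other entities.

**Theorem 3.** *There are absolute constants $k_0$ and $\epsilon_0>0$ such that the following holds for every integer $k\ge k_0$ and all $0<\epsilon\le\epsilon_0$, $d\ge k+4$ and $n\ge\epsilon^{-k}$. There are a one-relation model (2) with $n$ entities in dimension $d$, and a cut-off $K$, for which every scoring function of size at most $\epsilon^{-k/5}$ has regret greater than $\epsilon$ at $K$.*

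*Proof sketch.* We divide a sphere into nearly round cells and cut many small caps from each, so that an $\Omega(\epsilon)$ share of the sphere lies in exactly one cap. Each cap gives a head. Each frequent tail loses a random half of the caps in its cell to rare competitors. Predicting links requires knowing which half, and a counting argument shows that small scoring functions cannot store this. Appendices C and E have the full proof. ∎

Let $s(n,d,\epsilon)$ be the least $s$ such that every model (2) with $n$ entities in dimension $d$ has an $\epsilon$-optimal scoring function of size $s$.

**Corollary 2.** *There is a constant $d_0$ such that, for large $n$, $d\ge d_0$ and $n^{-1/d_0}\le\epsilon\le1/\log n$,*

$$s(n,d,\epsilon)=\min(n,\epsilon^{-d})^{\Theta(1)} .$$

*For any sequence $d=d(n)$, we have $s(n,d,1/\log n)=n^{o(1)}$ if and only if $d=o(\log n/\log\log n)$.*

*Proof.* A lookup table has size $O(n^2)$, which gives the upper bound when $\epsilon^{-d}\ge n$. Otherwise $d\le\log n\le1/\epsilon$, so $L\le\epsilon^{-O(1)}$, and Theorem 1 and Corollary 1 give size $\epsilon^{-O(d)}$.

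For the lower bound, take $d_0=k_0+4$ and apply Theorem 3 with $k=\min\{d-4,\lfloor\log n/\log(1/\epsilon)\rfloor\}$. The last claim is the case $\epsilon=1/\log n$, where for $d<d_0$ only the upper bound is needed. ∎

For a fixed $\epsilon\le\epsilon_0$, the same theorems give size $n^{o(1)}$ when $d=o(\log n/\log\log n)$ and $n^{\Omega(1)}$ when $d=\Omega(\log n)$. We have not closed this gap of $\log\log n$.

## 6 Conclusion

We studied which scoring functions follow from the slow RelWalk process when nothing is assumed about the embeddings. In low latent dimension a compact one always exists, but it is a ratio of two bilinear scores, and a softmax over one score can fail almost completely. In logarithmic latent dimension, every scoring function built from arithmetic and comparisons may need polynomial size.

Our examples use very long embeddings, and those of Theorem 3 rely on frequent entities competing with rare ones. It remains open whether Theorem 3 holds when all entities are equally frequent, and whether the embeddings in (3) can be learnt efficiently from triples.

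## A Proof of the Approximation Lemma

Put $\ell=\log(n/\delta)$, $\omega=\delta/(d\ell)$ and $\lambda=\delta\omega/10$. Define

$$\Omega=\{1\le\|x\|\le1+\omega\},\qquad\Omega'=\{1+4\lambda\le\|x\|\le1+\omega-4\lambda\}.$$

Since $(1+\omega)^d\le5/4$, we have $|\Omega\setminus\Omega'|\le\frac54\cdot\frac{8\lambda}{\omega}|\Omega|=\delta|\Omega|$.

For $x\in\Omega$, the point $x/\|x\|$ is a convex combination of $x$ and $0$, with weight at most $\omega$ on $0$. Log-concavity and $\sigma_e\le1$ give

$$\sigma_e(x/\|x\|)\ge n^{-\omega}\sigma_e(x)\ge e^{-\delta}\sigma_e(x).\tag{5}$$

**Shrinking.** Let $C_e=\{x:\|x\|\le2,\ \sigma_e(x)\ge\delta/n\}$. This is a convex body with $0$ in its interior. Let $u_e=\sigma_e\mathbf 1_{C_e\cap\Omega'}$, so that $\sum_eu_e\ge1-\delta$ on $\Omega'$. For $y\in C_e$ define

$$u_e^y(x)=u_e\Big(\frac{x-\lambda y}{1-\lambda}\Big).$$

If $u_e^y(x)>0$, then $x=(1-\lambda)x'+\lambda y$ with $x'\in C_e\cap\Omega'$. As $\|x-x'\|\le4\lambda$, we get $x\in C_e\cap\Omega$. Log-concavity gives $\sigma_e(x)\ge(\delta/n)^\lambda\sigma_e(x')\ge e^{-\delta}u_e^y(x)$. Together with (5) and $(1-\lambda)^d\ge1-\delta$, this yields

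$$u_e^y(x)\le e^{2\delta}\sigma_e(x/\|x\|)\mathbf 1_\Omega(x),\qquad\int u_e^y\ge(1-\delta)\int u_e .\tag{6}$$

**Smoothing.** Let $\mathbb B$ be the unit ball. By John's theorem (John, 1948), there are a point $b$ and a positive definite $\Lambda$, both depending on $e$, with

$$b+\Lambda\mathbb B\subseteq C_e\subseteq b+d\Lambda\mathbb B .$$

Since $0\in C_e$, it follows that $C_e\subseteq2d\Lambda\mathbb B$.

Let $\xi$ be a standard Gaussian vector and let $\alpha^{-2}=4(d+3\ell)$. Then

$$\Pr[\alpha\|\xi\|>1]\le2^{d/2}e^{-1/(4\alpha^2)}\le\delta/(2n^2).$$

Define

$$g_e=e^{-2\delta}\,\mathbb E\big[u_e^{\,b+\alpha\Lambda\xi}\,\mathbf 1\{\alpha\|\xi\|\le1\}\big].$$

Property 1 follows from (6). So does property 2, because $\sum_e\int g_e\ge e^{-2\delta}(1-\delta)^4|\Omega|$.

Put $f(z)=u_e^b(\Lambda z)$ and $\tau=\lambda\alpha$. Then $f$ is supported in $2d\mathbb B$, and $u_e^{b+\alpha\Lambda\xi}(\Lambda z)=f(z-\tau\xi)$. Let $F=f*\varphi_\tau$, where $\varphi_\tau$ is the density of $\mathcal N(0,\tau^2I)$. Minkowski's inequality gives

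$$\|F-e^{2\delta}g_e(\Lambda\,\cdot)\|_2\le\frac{\delta}{2n^2}\|f\|_2 .\tag{7}$$

**Truncating.** The Hermite functions form an orthonormal basis of $L^2(\mathbb R^d)$. Those of degree $j$ are polynomials of degree $j$ times $e^{-\|z\|^2/2}$. Let $\mathcal M$ be the operator that multiplies them by $\theta^j$, where $\theta^2=(1-\tau^2)/(1+\tau^2)$, and put $\beta=\sqrt{1-\tau^2}$. By Mehler's formula (Thangavelu, 1993), $\mathcal M$ has kernel

$$\frac{\exp\Big(-\frac{(1+\theta^2)(\|z\|^2+\|y\|^2)-4\theta z^\top y}{2(1-\theta^2)}\Big)}{(\pi(1-\theta^2))^{d/2}}=(1+\tau^2)^{d/2}\,\varphi_\tau(z-\beta y)\,e^{-\tau^2\|y\|^2/2}.$$

Hence $F=\mathcal M\tilde f$ for $\tilde f(y)=\theta^de^{\tau^2\|y\|^2/2}f(\beta y)$. Since $\tau\le1/(10d)$ and $\theta\le\beta$, we have $\|\tilde f\|_2\le2\|f\|_2$.

Also $\theta\le e^{-\tau^2}$. Truncating the Hermite series of $F$ at degree $D=\lceil3\ell/\tau^2\rceil$ therefore gives a function $F_D$ with

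$$\|F-F_D\|_2\le2e^{-3\ell}\|f\|_2\le\frac{\delta}{2n^2}\|f\|_2 .\tag{8}$$

Set $\phi_e(x)=e^{-2\delta}F_D(\Lambda^{-1}x)$, which has the required form with $A_e=\Lambda^{-2}$. Adding (7) and (8) and changing variables gives $\|\phi_e-g_e\|_2\le\delta n^{-2}\|u_e^b\|_2$. Since $0\le u_e^b\le\mathbf 1_\Omega$, property 3 follows. Finally, $D$ is bounded by a polynomial in $d$, $\ell$ and $1/\delta$. ∎

## B Proof of Theorem 1 and Corollary 1

**Accuracy.** Apply Lemma 1 with $\delta=\epsilon/20$, and let

$$p_1(h,t)=\frac1{|\Omega|}\int g_h(R_1x)\,g_t(R_2x)\,dx .$$

Property 1 gives $0\le p_1\le p$. The function $G=\sum_eg_e$ takes values in $[0,1]$, so $G(R_1x)G(R_2x)\ge G(R_1x)+G(R_2x)-1$. Averaging over $\Omega$ and using property 2 gives $\sum p_1\ge1-12\delta$.

Let $\hat p$ be the absolute value of the same normalised integral with $\phi$ in place of $g$. We have $\|g_e\|_2\le|\Omega|^{1/2}$, so property 3 and the Cauchy–Schwarz inequality give $|\hat p-p_1|\le3\delta/n^2$. Thus $\hat p\le p+\epsilon/n^2$ and $\sum|\hat p-p|\le15\delta\le\epsilon$. After a common constant is absorbed into the $q_e$, this $\hat p$ is (3).

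**Size.** An entity stores at most $(D+1)^d+d^2$ numbers. Rotating and multiplying the polynomials takes $(2D+1)^{O(d)}$ steps. Gaussian elimination gives $\det A$ and $A^{-1}$. The required moments, at most $(2D+1)^d$ in number, follow from the recursion $\mathbb E[x_iP(x)]=\sum_j(A^{-1})_{ij}\mathbb E[\partial_jP(x)]$. So $\hat p^2$ has size $L^{O(d)}$.

**Two scores.** The recursion shows that the expectation in (3) is a polynomial of degree at most $D$ in $A^{-1}=\operatorname{adj}A/\det A$. Put

$$S_1=\big((\det A)^D\,\mathbb E[q_h(R_1x)q_t(R_2x)]\big)^2,\qquad S_2=(\det A)^{2D+1}.$$

For a fixed relation, both are polynomials in $(q_h,A_h,q_t,A_t)$. They have degree at most 2 in the coefficients of each $q_e$, and at most $d(2D+1)$ in the entries of each $A_e$.

Let $y_e$ list all monomials in $(q_e,A_e)$ within these degree bounds. Its length is at most

$$(1+(D+1)^d)^2\,(d(2D+1)+1)^{d^2}=L^{O(d^2)} .$$

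Each $S_i$ equals $y_h^\top M_{i,R}\,y_t$ for a matrix $M_{i,R}$ that does not depend on the entities. ∎

**Proof of Corollary 1.** Let $T_h$ and $\hat T_h$ be top-$K$ sets for $p$ and $\hat p$. Since $\hat T_h$ has at least as much $\hat p$-mass as $T_h$, head $h$ contributes at most $\sum_{t\in T_h\triangle\hat T_h}|p-\hat p|$ to the regret. Summing over $h$ and using (4) proves part 1.

For part 2, let $\theta_{h,R}$ be the $K$-th largest value of $\hat p^2(h,\cdot\mid R)$. The inner-product score $S_1-\theta_{h,R}S_2$ has the sign of $\hat p^2-\theta_{h,R}$. Its top-$K$ set is therefore a top-$K$ set for $\hat p$.

For part 3, note that $\|\bar p-p\|_1\le4\epsilon$ and $\bar p\ge\epsilon/(2n^2)$. Wherever $p>\bar p$, we have $p\log(p/\bar p)\le(p-\bar p)(1+\log(p/\bar p))$. Summing over these pairs proves the claim. ∎

## C Simulating Decision Trees

A *tree* is a finite rooted tree in which the children of each node carry distinct vectors. An input $g$ starts at the root and repeatedly moves to the child whose vector has the largest inner product with $g$. This determines a leaf for almost every $g$, and the leaf is unchanged when $g$ is multiplied by a positive number. In particular, a node can test any homogeneous linear inequality.

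**Lemma 2.** *Let $\mathcal A,\mathcal B$ be trees on $\mathbb R^{d-1}$ with at most $n$ leaves in total, and let $g$ be standard Gaussian. Let $p_0$ be the law of a pair that equals $(\mathcal A(g),\mathcal B(g))$ or $(\mathcal B(g),\mathcal A(g))$ according to an independent fair coin. Then $p_0$ is an entrywise limit of laws (2) with $n$ entities in dimension $d$.*

*Proof.* Form one tree on $\mathbb R\times\mathbb R^{d-1}$. Its root has the child $\mathcal A$ with vector $(1,0)$ and the child $\mathcal B$ with vector $(-1,0)$. Bring the number of leaves up to $n$ with further children carrying distinct vectors $(a,0)$, $|a|<1$, which are almost never reached. The leaves are the entities. Take $R_1=I$ and $R_2=\operatorname{diag}(-1,1,\dots,1)$.

Let $H$ be the depth. If the path to the leaf $e$ carries the vectors $w_1,w_2,\dots$, put $v_e=\sum_i\beta^{H+1-i}w_i$. Suppose that $x$ reaches $e$ without ties, and let $e'\ne e$. Then $(v_e-v_{e'})^\top x$ is a non-constant polynomial in $\beta$. Its leading coefficient comes from the node where the two paths separate, and is positive. Hence $\sigma_e(x)\to1$ as $\beta\to\infty$.

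A uniform point on the sphere is a normalised Gaussian vector, so dominated convergence completes the proof. ∎

## D Proof of Theorem 2

Fix an integer $k\ge2$ and let the integer $J$ tend to infinity. Implied constants may depend on $k$. Put

$$B=J^{8k+15},\qquad m=(JB)^2,\qquad M=m^{k^2+k+1},\qquad\rho=m^{-k-1}.$$

For $a\in[m]=\{1,\dots,m\}$, let $\gamma_a=(1,a/m,\dots,(a/m)^{k-1})$.

### D.1 A Smoothing Estimate

**Lemma 3.** *For $a\in[m]$, let $f_a:\mathbb R^k\to[-1,1]$ be measurable and constant along lines parallel to $\gamma_a$. Let $g:\mathbb R^k\to[-1,1]$ be measurable and vanish outside $[0,1]^k$. If $a\in[m]$ and $w\in[-\rho,\rho]^k$ are independent and uniform, then*

$$\mathbb E_{a,w}\int\big(f_a(u)-f_a(u+w)\big)g(u)\,du=O(m^{-1/2}).$$

*Proof.* Let $\psi$ be the law of $w$, let $g_1=g-g*\psi$, and let $\nu_a$ be the uniform measure on the segment $[0,1]\gamma_a$. The left side equals $\mathbb E_a\int f_ag_1=\mathbb E_a\int f_a\,(g_1*\nu_a)$, and $g_1*\nu_a$ vanishes outside $[-1,3]^k$. By the Cauchy–Schwarz inequality and Plancherel's theorem, it suffices to show that

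$$|1-\hat\psi(\xi)|^2\;\mathbb E_a|\hat\nu_a(\xi)|^2=O(1/m)\quad\text{for all }\xi .$$

If $\|\xi\|_1\le m^{k+1/2}$, then $|1-\hat\psi(\xi)|\le\rho\|\xi\|_1\le m^{-1/2}$.

Otherwise, fewer than $k$ values of $a$ satisfy $|\xi^\top\gamma_a|\le\sqrt m$. Indeed, Lagrange interpolation through $k$ such values would give $\|\xi\|_1\le k(2m)^{k-1}\sqrt m<m^{k+1/2}$. For every other $a$ we have $|\hat\nu_a(\xi)|\le2/|\xi^\top\gamma_a|\le2/\sqrt m$. Hence $\mathbb E_a|\hat\nu_a(\xi)|^2\le(k+3)/m$. ∎

### D.2 Lines and Points

Let $x=(x_1,x_2,x_3,x_4,y,z)$ be uniform in $[0,1]^{2k+4}$, with $y,z\in[0,1]^k$. Put

$$\theta=\frac{x_1}{x_1+x_2},\qquad\theta'=\frac{x_1+J^{-4}(2x_3-1)}{x_1+x_2}.$$

Cut the real line at $1/J,\dots,(J-1)/J$, and let $j,j'\in[J]$ index the intervals containing $\theta,\theta'$. For large $J$ and all $i,i'\in[J]$,

$$\Pr[j=i]\le2/J,\qquad\Pr[j\ne j']=o(1),\qquad\Pr[j=i,\ j'=i']\ge J^{-11}.\tag{9}$$

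The first bound holds because $\theta$ has density at most 2. The second follows because $|\theta-\theta'|\le J^{-3}$ when $x_1+x_2\ge1/J$.

For the third, condition on $x_1+x_2\in[J^{-4}/2,J^{-4}]$, which has probability $\frac38J^{-8}$. Then $\theta$ is uniform on $[0,1]$. Given $x_1$ and $x_2$, the variable $\theta'$ is uniform on an interval of length at most 4 that contains $[0,1]$. So the probability is at least $\frac3{32}J^{-10}$.

For $i\in[J]$ put $\zeta_i=z+iy/J^2$. Tile $[0,2]^k$ by boxes of side $J^{-4}$. A *block* is a pair consisting of an index in $[J]$ and a box. Let $u,u'\in[0,1]^k$ be the positions of $\zeta_j,\zeta_{j'}$ within their boxes, after rescaling, and let $a=\lceil mx_4\rceil$. Define two labels of $x$.

- The *line* $\mathsf L(x)$ consists of $j$, the box of $\zeta_j$, the direction $a$, and the integers $\lfloor M(u_i-(a/m)^{i-1}u_1)\rfloor$ for $2\le i\le k$.
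- The *point* $\mathsf P(x)$ consists of $j'$, the box of $\zeta_{j'}$, and the integers $\lfloor Mu_i'\rfloor$ for $1\le i\le k$.

Each label is found by successive affine tests on $x$, with one leaf per label. A block has $M^k$ points and at most $m(2M)^{k-1}$ lines.

Within a block, let $U$ denote the law of the line when $(a,u)$ is uniform, and also the law of the point when $u'$ is uniform. A line has $U$-mass at most $M^{1-k}$, and a point has $U$-mass $M^{-k}$.

**Lemma 4.** *Let $W$ be a real matrix indexed by lines and points, with rank at most $r=\lfloor J^{1/10}\rfloor$ and at most $M^{2k-2}$ entries below 1. Then $\mathbb E\,W(\mathsf L(x),\mathsf P(x))_+\ge1-o(1)$, uniformly in $W$.*

*Proof.* We may assume that the expectation is at most 1. For a line from any block and an independent point from any block, the hypothesis gives

$$\Pr_{U\otimes U}[W<1]\le1/M .\tag{10}$$

*Step 1: $W$ is moderate between blocks.* Call a value of $(y,z)$ *inner* if it lies in $[2/J,1-2/J]^{2k}$. This has probability $1-o(1)$. Fix an inner value, and let $Q_i$ be the box containing the corresponding $\zeta_i$.

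For $i\ne i'$, the linear map $(y,z)\mapsto(\zeta_i,\zeta_{i'})$ has determinant at most 1 in absolute value. The preimage of $Q_i\times Q_{i'}$ lies within $2J^{-2}$ of the fixed value in every coordinate, so it lies in the unit cube. The random pair $(\zeta_i,\zeta_{i'})$ therefore has density at least 1 on $Q_i\times Q_{i'}$, a set of volume $J^{-8k}$.

The variables $(j,j')$, $a$ and $(y,z)$ are independent. By (9) and our assumption, a line from $(i,Q_i)$ and a point from $(i',Q_{i'})$ satisfy

$$\mathbb E_{U\otimes U}W_+\le J^{8k+11}.$$

*Step 2: $W$ is moderate within most blocks.* Draw one line and one point from each of the $J$ blocks $(i,Q_i)$, independently under $U$, and consider the resulting $J\times J$ submatrix. By Markov's inequality and (10), all its off-diagonal entries lie in $[1,B/J]$, except with probability at most $1/J+J^2/M$. In that event, the indices whose diagonal entry exceeds $B$ span a strictly diagonally dominant submatrix. Such a matrix is invertible, so there are at most $r$ of these indices.

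For a block $b$, let $\beta(b)$ be the probability that $W\notin[1,B]$ for an independent line and point of $b$. Using (10) once more, we obtain $\frac1J\sum_i\beta(i,Q_i)=O(r/J)$.

Call a block *tame* if $\beta(b)\le J^{-1/2}$ and its box lies in $[1/J,1]^k$. The second condition holds for all the blocks $(i,Q_i)$. Average over inner $(y,z)$ and use (9) and Markov's inequality. With probability $1-o(1)$, we have $j=j'$ and the common block is tame.

Each $\zeta_i$ has constant density on $[1/J,1]^k$. Given $j=j'$ and a tame block, $(a,u)$ is therefore uniform and $u'=u$. It remains to prove that, in each tame block,

$$\mathbb E_{a,u}\,W(\mathrm{line}(a,u),\mathrm{point}(u))_+\ge1-o(1).\tag{11}$$

*Step 3: a bounded factorisation.* Factor $W$ as an inner product of vectors in $\mathbb R^r$. Put $N=\lfloor J^{1/5}\rfloor$, and draw lines $h_1,\dots,h_N$ and points $t_1,\dots,t_N$ of the block independently under $U$. All $N^2$ entries $W(h_i,t_l)$ lie in $[1,B]$ with probability $1-o(1)$.

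From any $N+1$ vectors in $\mathbb R^r$, choose a basis of their span with maximal volume, known as a barycentric spanner (Awerbuch and Kleinberg, 2004). By Cramer's rule, the remaining vectors are combinations of this basis with coefficients in $[-1,1]$.

By exchangeability, the vector of a fresh line $h$ is thus a combination of those of $h_1,\dots,h_N$ with coefficients $f_i(h)\in[-1,1]$, except with probability at most $r/(N+1)$. The same holds for a fresh point $t$, with coefficients $g_l(t)$.

By Markov's inequality, we can fix the samples so that all $W(h_i,t_l)$ lie in $[1,B]$ and the exceptional lines and points have total $U$-mass at most $4r/N=o(1)$. Set their coefficients to zero and define

$$W^\circ(h,t)=\sum_{i,l}f_i(h)\,g_l(t)\,W(h_i,t_l).$$

This equals $W(h,t)$ if neither argument is exceptional, and 0 otherwise. Hence $W_+\ge W^\circ$ and $|W^\circ|\le N^2B$.

*Step 4: moving the line off the point.* The formula for $\mathrm{line}(a,u)$ makes sense for all $u\in\mathbb R^k$ and is constant along $\gamma_a$. Set $f_i=0$ on labels that do not index a row of $W$. Lemma 3, applied to each of the $N^2$ terms of $W^\circ$, shows that the left side of (11) is at least

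$$\mathbb E_{a,u,w}\,W^\circ(\mathrm{line}(a,u+w),\mathrm{point}(u))-O(N^2Bm^{-1/2}).$$

The point $u+w$ leaves the unit cube with probability at most $k\rho$. Restricted to the complementary event, the law of the pair has marginals dominated by $U$ and density at most $\rho^{-k}$ with respect to $U\otimes U$.

By (10), $W^\circ$ is negative with probability at most $k\rho+\rho^{-k}/M=O(1/m)$, and it is at least 1 with probability $1-o(1)$. Since $N^2Bm^{-1/2}\le J^{-3/5}$, this proves (11). ∎

### D.3 Completing the Proof

Put $\delta=\eta/10$, $k=\lceil4/\delta\rceil$ and $d=2k+6$. For a standard Gaussian $g\in\mathbb R^{2k+5}$, let $x=(g_2,\dots,g_{2k+5})/g_1$. This vector has a continuous density and is independent of the sign of $g_1$. Once that sign is known, affine tests on $x$ are homogeneous linear tests on $g$.

Choose a finite grid of cubes, independent of $J$, such that the law of $x$ dominates a combination of the uniform laws on these cubes with total weight at least $1-\delta$. Both trees first find the sign of $g_1$ and the cube containing $x$, and stop if there is no such cube. They then rescale the cube to $[0,1]^{2k+4}$. The tree $\mathcal A$ computes $\mathsf L$ and the tree $\mathcal B$ computes $\mathsf P$.

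The number $n$ of leaves is $O(J^{4k+1}M^k)$, so $M^k\le n\le M^{k+1}$ for large $J$. There are finitely many pairs, so Lemma 2 gives a model with $p\ge(1-\delta)p_0$ entrywise.

**Part 1.** When $j=j'$, a line can occur with at most $3^{k-1}M$ points, and a point with at most $3^{k-1}m$ lines. These lists have size at most $n^\delta$. For large $J$ they contain the tail with probability at least $1-3\delta$. Hence $H(t\mid h)\le\log2+4\delta\log n\le\eta\log n$.

**Part 2.** Let $W$ be an $n\times n$ matrix of rank at most $J^{1/10}$ with at most $n^{1-\delta}$ entries below 1 in each row. We have $n^{2-\delta}\le M^{2k-2}$. So Lemma 4 applies for each sign, each cube and each order of the pair, and gives

$$\mathbb E_pW_+\ge1-3\delta .\tag{12}$$

Since $\log n/\log J=O(k^4)$ with an absolute constant, there is $\gamma=\Omega(\eta^4)$ such that $n^\gamma+1\le J^{1/10}$ for large $J$. Let $S$ have dimension at most $n^\gamma$.

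For the cross-entropy, take

$$W(h,t)=\frac{\log\sum_{t'}e^{S(h,t')}-S(h,t)}{(1-\delta)\log n}\ \ge0 .$$

Its rank is at most $n^\gamma+1$. An entry is below 1 only if its softmax probability exceeds $n^{\delta-1}$, which happens fewer than $n^{1-\delta}$ times per row. By (12), $\mathrm{CE}(S)\ge(1-\delta)(1-3\delta)\log n\ge(1-\eta)\log n$.

For the margin loss, let $\tau_h$ be the $\lceil n^{1-\delta}\rceil$-th largest score in row $h$, and take $W(h,t)=1+\tau_h-S(h,t)$. This matrix also meets the conditions for (12). Among $K\ge n^\eta$ negatives, some score is at least $\tau_h$ with probability at least $1-\exp(-n^{\eta-\delta})$. Hence $\mathrm{ML}_K(S)\ge(1-o(1))(1-3\delta)\ge1-\eta$. ∎

## E Proof of Theorem 3

Put $\omega=10^5\epsilon$. We take $k_0$ large and $\epsilon_0$ small, so that in particular $\omega\le1/2$.

### E.1 Cells with Many Small Caps

Let $\mu$ be the uniform probability measure on the sphere $S^k\subset\mathbb R^{k+1}$. Let $\mu_0$ be the measure of a spherical ball of angular radius $\pi/4$, and put $N=\lfloor1/\mu_0\rfloor$. For large $k$ we have $N\le2^k$ and $N\mu_0\ge1/2$.

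A point of the ball with centre $w$ is a positive multiple of $w+x$, where $x\perp w$ and $\|x\|\le1$. In these coordinates $\mu$ has density proportional to $(1+\|x\|^2)^{-(k+1)/2}$, which varies by a factor of at most $2^k$.

For $0<\beta\le1$ and $\|x\|\le1$ we have $1+\beta^2\|x\|^2\ge\beta(1+\|x\|^2)$. Rescaling then gives $\mu\{\|x\|\le\beta\}\le\beta^{(k-1)/2}\mu_0$. Hence the *rim* $\{1-\omega/k\le\|x\|\le1\}$ has measure at least $\omega\mu_0/4$.

Let $u\perp w$ be a uniform unit vector. For $\|x\|=\varrho$, the probability that $u^\top x>\sqrt{1-\omega}$ is

$$P(\varrho)=c_k\int_0^{\sqrt{1-(1-\omega)/\varrho^2}}\frac{v^{k-2}}{\sqrt{1-v^2}}\,dv .$$

Here $c_k$ is the ratio of the areas of $S^{k-2}$ and $S^{k-1}$, which is at least 1 for large $k$. On the rim, the square of the upper limit lies between $\omega(1-2/k)$ and $\omega$. For large $k$ this gives

$$P(1)\ge P(\varrho)\ge(1-2/k)^{(k-1)/2}\sqrt{1-\omega}\;P(1)\ge P(1)/5 .$$

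Also $\omega^{k/2}/k\le P(1)\le1/4$. Put $K=\lfloor1/(2P(1))\rfloor$, so that $2\le K\le k\omega^{-k/2}$. Among $K$ independent choices of $u$, exactly one cuts off a given rim point with probability $KP(\varrho)(1-P(\varrho))^{K-1}\ge1/40$.

Choose independent uniform centres $w_1,\dots,w_N$, with Voronoi cells $V_i$. For each $i$ choose independent uniform unit vectors $u_{i1},\dots,u_{iK}\perp w_i$, and let

$$H_{il}=\{y:u_{il}^\top y>\sqrt{1-\omega}\;w_i^\top y\}.$$

Let $O_{il}$ be the part of $V_i$ that lies in $H_{il}$ and in no other $H_{il'}$. Let $\nu_{il}$ be the measure of the intersection of $O_{il}$ with the ball around $w_i$, and put $\nu=\sum_{i,l}\nu_{il}$.

A point of that ball belongs to $V_i$ with probability at least $(1-\mu_0)^{N-1}\ge1/e$, independently of the $u_{il}$. Therefore

$$\mathbb E\nu\ge N\cdot\frac{\omega\mu_0}4\cdot\frac1{40e}\ge\frac{\omega}{1000}.$$

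In the coordinates $x$, the part of the ball inside $H_{il}$ fits into a Euclidean ball of radius $\sqrt\omega$. So we can fix all these vectors in such a way that

$$\nu\ge\omega/1000,\qquad\max_{i,l}\nu_{il}\le(4\omega)^{k/2}.\tag{13}$$

### E.2 The Model

Let $G:[N]\times[K]\times[K]\to\{0,1\}$. The trees read Gaussian coordinates $y\in\mathbb R^{k+1}$ and $y'\in\mathbb R^2$, and ignore any others. Both begin by finding the cell $V_i$ that contains $y/\|y\|$.

- The tree $\mathcal B$ tests $H_{i1},\dots,H_{iK}$ in turn, and stops early at a second success. Each $O_{il}$ is one of its leaves.
- The tree $\mathcal A$ finds which of $K$ equal sectors contains $y'$, say sector $b$. It then tests those $H_{il}$ with $G(i,l,b)=1$. At the first success it stops at an *auxiliary* leaf. If there is none, it ends at the *main* leaf $(i,b)$.

There are at most $8NK^2\le8\cdot2^kk^2\omega^{-k}\le\epsilon^{-k}\le n$ leaves. Let $p_0$ be the law in Lemma 2.

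Under $p_0$, the head $O_{il}$ has probability at least $\nu_{il}/2$. Its tail is uniform on $K$ leaves, one for each $b$. That leaf is the main leaf $(i,b)$ if $G(i,l,b)=0$, and an auxiliary leaf otherwise.

Given a score, put $E(i,l,b)=0$ if $(i,b)$ is among the top $K$ tails of $O_{il}$, and $E(i,l,b)=1$ otherwise. The top-$K$ set and the set of true tails have the same size. So the number of true tails missed is at least half the number of $b$ on which $E$ and $G$ differ. The regret at $K$ under $p_0$ is therefore at least $X(E,G)/4$, where

$$X(E,G)=\sum_{i,l,b}\frac{\nu_{il}}K\,\mathbf 1\{E(i,l,b)\ne G(i,l,b)\}.$$

### E.3 Counting

For fixed $E$ and uniformly random $G$, the variable $X$ has mean $\nu/2$. Hoeffding's inequality and (13) give

$$\Pr[X\le\nu/4]\le\exp\Big(-\frac{K\nu}{8\max\nu_{il}}\Big)\le\exp\big(-K\epsilon\,(4\omega)^{-k/2}\big).\tag{14}$$

We now count the arrays $E$ that scoring functions of size $s=\lfloor\epsilon^{-k/5}\rfloor$ can produce, following Goldberg and Jerrum (1995). We use the theorem of Warren (1968) in the following form: $\ell$ real polynomials of degree at most $\Delta$ in $V$ variables realise at most $(8e\Delta\ell)^V$ patterns of signs in $\{-,0,+\}$.

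Apart from their constants, there are $2^{O(s\log s)}$ programs. Fix one. Take as variables its constants, the numbers stored for the $NK$ heads $O_{il}$ and the $NK$ main leaves, and the $K$-th largest score of each of these heads. This makes at most $4NKs$ variables. All other entities influence $E$ only through these thresholds and the breaking of ties, for which there are $e^{O(NK\log K)}$ possibilities.

Consider one of the $NK^2$ relevant pairs, and one of the at most $2^s$ outcomes of the program's comparisons. Every value computed is then a rational function of degree $2^{O(s)}$. Thus the signs of $NK^22^{O(s)}$ polynomials of degree $2^{O(s)}$ determine all comparisons, including those with the thresholds.

Since $\log(NK)=O(k\log(1/\epsilon))=O(s)$, the number of arrays $E$ is at most

$$\exp\big(O(NKs^2)\big)\le\exp\big(CK\,2^k\epsilon^{-2k/5}\big)\tag{15}$$

for an absolute constant $C$. This family of arrays does not depend on $G$.

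For $k\ge20$, the ratio of the exponent in (14), in absolute value, to the exponent in (15) is

$$\frac{\epsilon^{1-k/10}}{C\,(16\cdot10^5)^{k/2}}\ \ge\ \frac1C\Big(\frac{\epsilon^{-1/20}}{1300}\Big)^k .$$

This exceeds 1 if $\epsilon_0$ is small enough. By the union bound, some $G$ has $X(E,G)>\nu/4$ for every such $E$. For this $G$, every scoring function of size at most $s$ has regret at least $\nu/16>6\epsilon$ under $p_0$.

Finally, Lemma 2 gives a model with $\|p-p_0\|_1\le\epsilon$. Passing from $p_0$ to $p$ changes the regret by at most $2\epsilon$, so it remains greater than $\epsilon$. ∎
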